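# Minimax Proximal Causal Learning for Continuous Treatments under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a continuous treatment, the kernel doubly robust estimator of proximal causal learning has mean squared error $O(n^{-4/5})$ when both bridge functions are bounded. However, if the treatment, proxies and covariates are jointly Gaussian, the treatment bridge has a polynomial tail and often infinite variance. We determine the minimax rate for all such designs with complete proxies, assuming a bounded outcome bridge that is smooth only in the dose. With two derivatives the rate is $n^{-\min(4/5,\,2\gamma)+o(1)}$, where $\gamma$ solves an explicit equation in the partial canonical correlations of the proxies. The tail index of the treatment bridge does not determine $\gamma$. We also find the subpolynomial factor through which the dose enters, so that our bounds match up to logarithms. A kernel estimator with one bandwidth per spectral layer attains the rate without knowing the design. Without covariates, balancing weights attain the same exponent for designs that are only comparable to a Gaussian one.

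## 1 Introduction

Dose-response curves are often estimated from observational data in which some confounders are not recorded. Proximal causal learning (PCL) corrects for them with a treatment proxy $Z$ and an outcome proxy $W$, through an outcome bridge $h_0$ and a treatment bridge $q_0$ (Miao et al., 2018; Cui et al., 2024). Wu et al. (2024) extended the doubly robust estimator to a continuous treatment $A$. They proved a mean squared error (MSE) of order $n^{-4/5}$ when both bridges are bounded and estimated well enough.

However, $q_0$ is unbounded in the most familiar model of a confounded continuous treatment, the linear Gaussian one. Wu et al. examine their rate numerically on such a design (their Appendix G.3), and there $q_0$ has no moment of order $1.01$. This raises a question. *If we keep the assumptions on $h_0$ and let the Gaussian design dictate $q_0$, what is the best possible rate?*

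Two difficulties interact. First, recovering $h_0$ is a severely ill-posed problem, and $h_0$ has no smoothness in the proxy. Second, overlap is weak, so part of the population is almost never seen near the target dose. The first difficulty turns out to relieve the second: the Gaussian smoothing that causes ill-posedness also permits extrapolation.

For scalar proxies and no covariates, the answer has a closed form. Let $R$ be the correlation of $A$ and $W$, and let $\rho$ be the partial correlation of $Z$ and $W$ given $A$. The minimax MSE is
$$
n^{-\min(4/5,\,2\gamma)+o(1)},\qquad
\gamma=\frac{\operatorname{artanh}\big((1-R^2)\sqrt{1-\rho^4}\big)}{\operatorname{artanh}\sqrt{1-\rho^4}}. \tag{1}
$$
If $A,Z,W$ each equal a standard normal confounder plus standard normal noise, the exponent is exactly $2/3$. On the design of Wu et al. it is about $0.112$.

**Contributions.**

1. We find the minimax rate for Gaussian designs with any number of proxies and covariates, including its dependence on the dose.
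2. We attain it with an estimator whose tuning does not depend on the design.
3. We find the rates when only the dose-response curve is smooth, and when the latent law is known but no outcome bridge is assumed.
4. We extend the exponent to a nonparametric class of designs, without estimating the treatment density.

## 2 Background

**Proximal causal learning for continuous treatments.** Singh (2020) and Mastouri et al. (2021) estimate $h_0$ by kernel methods under source conditions. Wu et al. (2024) and Bozkurt et al. (2025) give doubly robust estimators. Ham et al. (2026) develop inference assuming smoothness of the curve rather than of the bridges. They require a treatment density bounded below given the confounders, and a square-integrable treatment bridge. We allow both requirements to fail and impose no source condition.

**Weak overlap.** Without hidden confounding, heavy-tailed inverse propensity weights lead to rates governed by their tail index (Khan & Tamer, 2010; Ma & Wang, 2020; Dorn, 2025). Mou et al. (2023) characterize the risk when the regression lies in a reproducing kernel Hilbert space and overlap may fail. In our problem the regularity that permits extrapolation is not assumed. It comes from the proxy noise.

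**Linear functionals in inverse problems.** A square-integrable representer is necessary for regular estimation (Severini & Tripathi, 2012). Breunig & Johannes (2009) obtain slower optimal rates from assumed smoothness and link conditions. Over convex classes, minimax risks are described by a modulus of continuity (Donoho, 1994), and our task amounts to evaluating that modulus. Several tools are borrowed. The Hermite diagonalization of a Gaussian kernel is classical (Zhu et al., 1998). Trading resolution between coordinates is familiar from mixed smoothness (Neumann, 2000). The weights in Eq. 9 follow the minimax linear approach of Donoho (1994) and Armstrong & Kolesár (2021).

## 3 Proximal Causal Inference under Gaussian Designs

**Problem setup.** We observe $n$ independent copies of $(A,Z,W,X,Y)$, where $X$ denotes covariates. The confounder $U$ is unobserved. The target is $\beta(a)=\mathbb E[Y(a)]$ at a fixed dose $a$, and $a'$ denotes a generic dose. We call the law of $(A,Z,W,X)$ the *design*. Write $V=(W,X)\in\mathbb R^d$, let $f$ be its density, and put $M=\mathbb E[V\mid A,Z,X]$.

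For $s>0$, the norm $\|\cdot\|_{C^s}$ bounds a function, its first $\lceil s\rceil-1$ derivatives, and the Hölder constant of order $s+1-\lceil s\rceil$ of the last one. We set $\alpha=s/(2s+1)$.

**Assumption 3.1 (Proxies).** We have $Y=Y(A)$ and $W\perp(A,Z)\mid U,X$. For all $a'$, $p(a'\mid U,X)>0$ and $Y(a')\perp(A,Z)\mid U,X$.

**Assumption 3.2 (Outcome bridge).** We have $|Y|\le1$. There is $h_0$ with $\sup_v\|h_0(\cdot,v)\|_{C^s}\le L$ and $\mathbb E[Y(a')\mid U,X]=\mathbb E[h_0(a',V)\mid U,X]$ for all $a'$.

**Assumption 3.3 (Gaussian design).** The design is a nonsingular Gaussian law, and $\operatorname{Var}(M\mid A)$ is nonsingular.

The last condition is the Gaussian form of completeness of $Z$ for $W$. Assumptions 3.1 and 3.2 give
$$
\beta(a)=\int h_0(a,v)f(v)\,dv,\qquad \mathbb E[Y-h_0(A,V)\mid A,Z,X]=0. \tag{2}
$$

**Canonical coordinates.** Invertible affine maps of $V$ preserve Assumption 3.2, and those of $A$ only change $L$. We therefore measure the dose in standard units, $A\sim N(0,1)$, and choose coordinates in which
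$$
V\mid A=a'\sim N\big(b(a'-a),I\big),\qquad M\mid A=a'\sim N\big(b(a'-a),\operatorname{diag}(\rho_j^2)\big).
$$
The $\rho_j\in(0,1]$ are the canonical correlations of $(W,X)$ and $(Z,X)$ given $A$. Exactly $d_1=\dim W$ of them are below one, and we list these first. The noise $\varepsilon=V-M\sim N(0,\operatorname{diag}(1-\rho_j^2))$ is independent of $(A,Z,X)$.

For $0<t<1$, define
$$
\tau_j=\operatorname{arccosh}(\rho_j^{-2}),\qquad
\Psi_j(t)=\frac{\sinh(t\tau_j)}{\rho_j^2\sinh((1-t)\tau_j)},\qquad
\Phi(t)=\sum_{j=1}^d b_j^2\,\Psi_j(t),
$$
with $\Psi_j(t)=t/(1-t)$ when $\rho_j=1$. If $b\ne0$, then $\Phi'>0$ and $\Phi$ increases from $0$ to $\infty$. The *exponent of the design* is the unique root of
$$
\Phi(\gamma)=1. \tag{3}
$$
If $b=0$ we set $\gamma=1$. We also write $\kappa=\Phi(1/2)=\sum_j b_j^2/\rho_j^2$.

A treatment bridge at dose $a$ is a function $q(Z,X)$, integrable given $A=a$, such that $\mathbb E[q\mid A=a,V]=1/p(a\mid V)$.

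**Proposition 3.4.** *Under Assumption 3.3, $q_0=1/p(a\mid M)$ is a treatment bridge, and every treatment bridge satisfies $\mathbb E[q\mid A=a,M]=q_0$. If $b\neq0$, then $\mathbb E[q_0^\eta\mid A=a]<\infty$ if and only if $\eta<1+1/\kappa$.*

Thus no treatment bridge is bounded when $b\ne0$, and none has finite variance when $\kappa\ge1$. All proofs are in the Appendix.

## 4 Layered Kernel Estimation

In this section we take the design as known. We split $f$ into layers, reproduce each layer by a weight of finite variance, and smooth each weight with its own bandwidth.

### 4.1 Layers of the treatment bridge

Let $\phi_\omega$ be the $N(0,\omega)$ density, and let $\phi$ be the standard normal density in any dimension. The Hermite functions of scale $\ell$ form an orthonormal basis of $L^2(\mathbb R)$ and are defined by
$$
\sum_{k\ge0}\psi_k^\ell(y)\frac{z^k}{\sqrt{k!}}=(\pi\ell)^{-1/4}\exp\Big(-\frac{y^2}{2\ell}+\sqrt{2/\ell}\,yz-\frac{z^2}2\Big).
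$$
For a coordinate with $\rho<1$, take $\ell=\tanh\tau$ and $\ell'=2\rho^2(1-\rho^2)/\ell$. Put
$$
\psi_k=\psi_k^{\ell},\qquad e_k=\psi_k^{\ell'}/\sqrt{\phi_{\rho^2}},\qquad \sigma_k=(2\pi\rho^2)^{-1/4}e^{-(2k+1)\tau/4}.
$$
For $k\in\mathbb N_0^{d_1}$, the same symbols denote products over the first $d_1$ coordinates.

Write $v=(v',x)$ and $m=(m',x)$, where $x$ collects the other coordinates. Let
$$
\tilde f(k,x)=\int f(v',x)\psi_k(v')\,dv',\qquad \lambda(k,x)=\sum_{j\le d_1}\tau_jk_j+\frac{|x|^2}{2}.
$$
For $r=0,1,\dots$, let $\tilde f_r=\tilde f\cdot\mathbb I(r\le\lambda<r+1)$, and define
$$
f_r(v)=\sum_k\tilde f_r(k,x)\psi_k(v'),\qquad
\chi_r(m)=\sum_k\frac{\tilde f_r(k,x)\,e_k(m')}{\sigma_k\,\phi(x)},\qquad
q^{(r)}(a',m)=\frac{\chi_r(m)\,p(m\mid a)}{p(a',m)}. \tag{4}
$$
The sums are finite. By Lemma A.1(a), convolving $\chi_r\,p(\cdot\mid a)$ with the law of $\varepsilon$ gives $f_r$. Hence, for every bounded $g$ and every dose $a'$,
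$$
p(a')\,\mathbb E\big[q^{(r)}(A,M)\,g(V)\mid A=a'\big]=\int g f_r. \tag{5}
$$

### 4.2 One bandwidth per layer

Let $K$ be a bounded kernel supported on $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for integers $1\le j<s$. Write $K_\delta(u)=K(u/\delta)/\delta$. Our weight is
$$
G(a',m)=\sum_{r=0}^{J}K_{\delta_r}(a'-a)\,q^{(r)}(a',m),\qquad \delta_r=(e^r/n)^{1/(2s+1)}, \tag{6}
$$
where $J$ is the largest integer with $\delta_J\le1/\log n$. Higher layers are noisier and so receive wider windows.

## 5 Nuisance Estimation

**Gaussian designs.** We split the sample into halves $I_1$ and $I_2$. On $I_1$ we fit a Gaussian design by its sample mean and covariance. Eq. 6, computed for the fitted design, gives a function $\hat G$ of $(A,Z,X)$. Writing $[\cdot]_c$ for clipping to $[-c,c]$, we set
$$
\hat\beta(a)=\Big[\frac1{|I_2|}\sum_{i\in I_2}\big[\hat G(A_i,Z_i,X_i)\big]_n\,Y_i\Big]_L. \tag{7}
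$$

**Other designs.** Suppose there are no covariates and we know only that
$$
W=M+\varepsilon,\qquad M\text{ is affine in }(A,Z),\qquad \varepsilon\sim N(0,S)\text{ is independent of }(A,Z). \tag{8}
$$
We fit Eq. 8 by least squares on $I_1$. For $i\in I_2$, let $\hat\pi_i$ be the $N(\hat M_i,\hat S)$ density. Let $\mathcal H$ be the class of $h$ with $\sup_v\|h(\cdot,v)\|_{C^s}\le1$, and define
$$
\hat B(w)=\sup_{h\in\mathcal H}\Big|\sum_{i\in I_2}\int\Big(w_ih(A_i,v)-\frac{h(a,v)}{|I_2|}\Big)\hat\pi_i(v)\,dv\Big|,\qquad
\hat w=\arg\min_w\big\{\hat B(w)^2+|w|^2\big\}. \tag{9}
$$
The balancing estimator is $\check\beta(a)=[\sum_{i\in I_2}\hat w_iY_i]_L$.

## 6 Theoretical Results

Fix a design satisfying Assumption 3.3. Let $\mathcal R_n$ be the minimax MSE for $\beta(a)$ over all models that have this design and satisfy Assumptions 3.1 and 3.2. Constants may depend on the design and on $a,s,L$.

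**Theorem 6.1.** *If $\gamma>\alpha$, then $\mathcal R_n\asymp n^{-2\alpha}$. If $\gamma\le\alpha$, then*
$$
\log\mathcal R_n=-2\gamma\log n+2|a|\sqrt{\frac{2\log n}{\Phi'(\gamma)}}+O(\log\log n).
$$
*The lower bounds hold for estimators that know the design. The estimator in Eq. 7, which does not know it, attains the upper bounds.*

**Remark 6.2.** For $s=2$, the rate $n^{-4/5}$ holds if $\Phi(2/5)<1$, and it fails by a power of $n$ if $\Phi(2/5)>1$. In the second case, more smoothness in the dose does not improve the exponent. Moving away from the mean dose leaves the exponent unchanged, but costs more than any power of $\log n$.

**Remark 6.3.** Without proxies, all $\rho_j=1$ and $\gamma=1/(1+\kappa)$, which is a function of the tail index in Proposition 3.4. With one outcome proxy and no covariates, Eq. 3 reads
$$
\sinh((1-\gamma)\tau)=\kappa\sinh(\gamma\tau).
$$
This is equivalent to Eq. 1, since $1+b^2=1/(1-R^2)$. For fixed $\kappa>1$, the root takes every value in $(1/(1+\kappa),1/2)$ as $\tau$ varies, so the tail index does not determine the rate. If $\rho\to0$ with $R\neq0$ fixed, then $1/(1+\kappa)$ is of order $\rho^2$. In contrast, $\gamma\sim\operatorname{artanh}(1-R^2)/\log(2/\rho^2)$ decays only logarithmically.

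Wu et al. (2024) assume smoothness of the bridge, whereas Ham et al. (2026) assume smoothness of the curve. The two assumptions give different exponents exactly when $\kappa>1$.

**Theorem 6.4.** *In Assumption 3.2, replace the norm bound by $\|h_0\|_\infty\le L$ and $\|\beta\|_{C^s}\le L$. With $\bar\gamma=\min(\gamma,1/2)$, the minimax MSE is $n^{-2s\bar\gamma/(s+\bar\gamma)+o(1)}$.*

The lower bound in Theorem 6.1 is free to choose the confounder. The same equation governs the problem when the confounder is fixed, and then no outcome bridge is needed.

**Corollary 6.5.** *Fix a known nonsingular Gaussian law of $(U,A,Z,W,X)$ with $W\perp(A,Z)\mid U,X$. Redefine $V=(U,W,X)$ and $M=\mathbb E[V\mid A,Z,W,X]$, and suppose $\operatorname{Var}(M\mid A)$ is nonsingular. Consider all outcomes such that $Y=Y(A)$, $|Y|\le1$, $Y(a')\perp(A,Z)\mid V$, and $\sup_v\|\mathbb E[Y(\cdot)\mid V=v]\|_{C^s}\le L$. The minimax MSE obeys the formulas of Theorem 6.1, with $b$ and $\rho$ computed from this $V$ and $M$.*

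Finally, the exponent does not rely on $(A,Z)$ being exactly Gaussian.

**Theorem 6.6.** *Let $s\ge1/2$ and suppose there are no covariates. Let $P_0$ satisfy Assumption 3.3, with exponent $\gamma$, noise covariance $S$ and densities $p_0$. Suppose the true design satisfies Eq. 8, $(A,Z)$ is sub-Gaussian with nonsingular covariance, and for some $c_0,C_0>0$,*
$$
p(m)\le C_0\,p_0(m),\qquad p(a',m)\ge c_0\,p_0(a',m)\quad\text{for all }m\text{ and }|a'-a|\le c_0.
$$
*Then $\check\beta(a)$ has MSE at most $n^{-2\min(\gamma,\alpha)+o(1)}$, uniformly over Assumptions 3.1 and 3.2.*

**Remark 6.7.** The estimator does not use $P_0$, and the density of $(A,Z)$ need not be continuous. The exponent cannot be improved over this class of designs, because the class contains $P_0$.

## 7 Examples

We evaluate the exponents for $s=2$ in the one-factor design
$$
A=c_AU+\varepsilon_A,\qquad Z=c_ZU+\varepsilon_Z,\qquad W=c_WU+\varepsilon_W,
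$$
where $U$ and the errors are independent standard normals. The last three columns give $\theta$ in the minimax MSE $n^{-\theta+o(1)}$. All entries are computed from the formulas above, not simulated.

| $(c_A,c_Z,c_W)$ | $\kappa$ | $1/(1+\kappa)$ | $\gamma$ | Thm. 6.1 | Thm. 6.4 | Cor. 6.5 |
|---|---|---|---|---|---|---|
| $(1,2,1)$ | $3/2$ | $2/5$ | $0.426$ | $4/5$ | $0.703$ | $4/5$ |
| $(1,1,1)$ | $3$ | $1/4$ | $1/3$ | $2/3$ | $4/7$ | $0.59$ |
| $(4,1.5,-2)$ | $1232/9$ | $0.007$ | $0.056$ | $0.112$ | $0.109$ | $0.044$ |

**Results.** In the first row the treatment bridge has infinite variance, yet $n^{-4/5}$ is attainable. In the second row $\cosh\tau=9$, so $\cosh(\tau/3)=3/2$ and $\gamma=1/3$ exactly.

Up to location and scale, the third row is the design of the rate experiment in Wu et al. (2024). Their theorem is not contradicted, since its boundedness hypothesis fails there. Our statement concerns the worst case, and their particular outcome regression may be easier.

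## 8 Conclusion

In Gaussian designs, the difficulty of proximal dose-response estimation is described by the root of Eq. 3. This root depends only on the covariance of the treatment, proxies and covariates, so it can be estimated before any outcome is seen.

**Limitations and future work.** When $\gamma\le\alpha$, we do not determine the power of $\log n$. All results use Gaussian proxy noise, and Theorem 6.6 excludes covariates. We take $s$ as known and do not treat confidence intervals.

# Appendix

## A Preliminaries

### A.1 Notation

The constants $c,C>0$ may change from line to line. In the upper bounds they are locally uniform in the Gaussian design and in $t$. We write
$$
\mathcal Tg(m)=\mathbb E\,g(m+\varepsilon),\qquad F_h(a',m)=\mathcal T[h(a',\cdot)](m).
$$
By Eq. 2, $\mathbb E[Y\mid A,Z,X]=F_{h_0}(A,M)$. With $\zeta(m)=\sum_jb_jm_j/\rho_j^2$, a Gaussian design satisfies
$$
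\frac{p(m\mid a+u)}{p(m\mid a)}=e^{u\zeta(m)-\kappa u^2/2},\qquad
f(v)=\int\prod_j\phi(v_j-b_ju)\,\phi(a+u)\,du. \tag{10}
$$

We use the bound $\|\psi_k^\ell\|_\infty\le(\pi\ell)^{-1/4}$ (Indritz, 1961) and the recurrence
$$
y\,\psi_k^\ell(y)=\sqrt{\ell/2}\,\big(\sqrt{k+1}\,\psi_{k+1}^\ell(y)+\sqrt k\,\psi_{k-1}^\ell(y)\big). \tag{11}
$$
Eq. 11 and Cauchy–Schwarz with weight $1+y^2$ give $\|\psi_k^\ell\|_1\le C\sqrt{k+1}$.

### A.2 Hermite expansions

**Lemma A.1.** *Consider one coordinate with $\rho<1$.*

*(a) We have $\psi_k*\phi_{1-\rho^2}=\sigma_ke_k$ and $(e_k\phi_{\rho^2})*\phi_{1-\rho^2}=\sigma_k\psi_k$.*

*(b) Let either $\omega=1$ and $0<t<1$, or $\omega=1-\rho^2$ and $0<t<1/2$. Then, with $C$ independent of $y$,*
$$
\sum_ke^{2t\tau k}(\psi_k*\phi_\omega)(y)^2=C\exp\Big(\frac{y^2}{1/\Psi(t)+1-\omega}\Big).
$$

*Proof.* Convolving the generating function with $\phi_\omega$ gives
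$$
\sum_k(\psi_k*\phi_\omega)(y)\frac{z^k}{\sqrt{k!}}=\frac{(\ell/\pi)^{1/4}}{\sqrt{\ell+\omega}}\exp\Big(\frac{-y^2+2\sqrt{2\ell}\,yz+(\omega-\ell)z^2}{2(\ell+\omega)}\Big). \tag{12}
$$

(a) For $\omega=1-\rho^2$ we have
$$
\frac{\ell-\omega}{\ell+\omega}=e^{-\tau},\qquad \ell\ell'=\ell^2-\omega^2,\qquad \frac1{\ell+\omega}=\frac1{\ell'}-\frac1{2\rho^2}.
$$
So the right side of Eq. 12 equals $\sigma_0\sum_ke_k(y)(e^{-\tau/2}z)^k/\sqrt{k!}$, which is the first identity. The second follows by taking inner products with each $\psi_j$, since the $e_k$ are orthonormal in $L^2(\phi_{\rho^2})$.

(b) Replace $z$ by $e^{t\tau}z$. The exponent in Eq. 12 becomes $-y^2/(2(\ell+\omega))+\theta z+\nu z^2/2$, where
$$
\theta=\frac{\sqrt{2\ell}\,e^{t\tau}y}{\ell+\omega},\qquad \nu=e^{2t\tau}\,\frac{\omega-\ell}{\omega+\ell}.
$$
In the two cases, $\nu=e^{-2(1-t)\tau}$ and $\nu=-e^{-(1-2t)\tau}$ respectively, so $|\nu|<1$. The functions $z^k/\sqrt{k!}$ are orthonormal for the density $\pi^{-1}e^{-|z|^2}$ on $\mathbb C$. The squared norm of $e^{\theta z+\nu z^2/2}$ for this density is $(1-\nu^2)^{-1/2}e^{\theta^2/(1-\nu)}$. Finally,
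$$
\frac{\theta^2}{1-\nu}-\frac{y^2}{\ell+\omega}=\frac{y^2}{\ell\coth(t\tau)-\omega},\qquad \ell\coth(t\tau)=1+\frac1{\Psi(t)}. \tag{13}
$$
∎

Define $N(t)^2=\sum_k\int e^{2t\lambda(k,x)}\tilde f(k,x)^2\,dx$, so that $\|f_r\|_2\le N(t)e^{-tr}$.

**Lemma A.2.** *For a Gaussian design with $\Phi(t)<1$,*
$$
N(t)\le C\,(1-\Phi(t))^{-1/2}\exp\Big(\frac{a^2}{2(1-\Phi(t))}\Big).
$$

*Proof.* As a function of $f$, $N(t)$ is a norm, and it factorizes over product functions. The squared norm of the factor $\phi(\cdot-y)$ in coordinate $j$ is $Ce^{y^2\Psi_j(t)}$. For $\rho_j<1$ this is Lemma A.1(b). For $\rho_j=1$ it is the identity $\int e^{tx^2}\phi(x-y)^2dx=Ce^{y^2t/(1-t)}$. Minkowski's inequality in Eq. 10 gives
$$
N(t)\le C\int e^{u^2\Phi(t)/2}\phi(a+u)\,du.
$$
The integral equals $(1-\Phi)^{-1/2}\exp\{a^2\Phi/(2(1-\Phi))\}$, with $\Phi=\Phi(t)$. ∎

## B Proofs

### B.1 Proof of Proposition 3.4

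Since $\varepsilon$ is independent of $(A,Z,X)$, the bridge equation says that $m\mapsto\mathbb E[q\mid a,m]\,p(a,m)$, convolved with the law of $\varepsilon$, equals $f$. The density $p(m)$ has this property, and Gaussian convolution is injective on $L^1$. Hence the bridge equation is equivalent to $\mathbb E[q\mid a,m]=p(m)/p(a,m)$.

By Eq. 10, this ratio is proportional to
$$
\int e^{u\zeta-\kappa u^2/2}\phi(a+u)\,du\ \propto\ \exp\Big(\frac{(\zeta-a)^2}{2(1+\kappa)}\Big).
$$
Given $A=a$, we have $\zeta(M)\sim N(0,\kappa)$. The moment of order $\eta$ is therefore finite exactly when $\eta\kappa<1+\kappa$. ∎

### B.2 Proof of Theorem 6.1: upper bound

**Lemma B.1.** *Build $G$ from a Gaussian design and any density $f$ with $N(t)<\infty$. With expectations under that design,*
$$
\sup_{h\in\mathcal H}\Big|\mathbb E[G\,h(A,V)]-\int h(a,v)f(v)\,dv\Big|+\Big(\frac{\mathbb EG^2}{n}\Big)^{1/2}\le
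\begin{cases}C\,N(t)\,n^{-\alpha},&t>\alpha,\\ (\log n)^C\,N(t)\,n^{-t},&t\le\alpha.\end{cases}
$$

*Proof.* **Bias.** The set $\{\lambda<r+1\}$ has measure at most $C(r+1)^d$ for the product of counting and Lebesgue measure. On this set $\|\psi_k\|_1\le C(r+1)^{d/2}$. By Cauchy–Schwarz, $\|f_r\|_1\le C(r+1)^d\|f_r\|_2$. In particular, $f=\sum_rf_r$ in $L^1$. By Eq. 5 and Taylor's theorem in the dose, the bias is at most
$$
C\sum_{r\le J}\delta_r^s\|f_r\|_1+\sum_{r>J}\|f_r\|_1.
$$

**Second moment.** Let $g_r=\chi_r\sqrt{p(\cdot\mid a)}$. Since $1/(\sigma_k^2\phi(x))=Ce^{\lambda(k,x)}$, orthonormality gives $\|g_r\|_2^2\le Ce^r\|f_r\|_2^2$.

The function $g_r$ vanishes for $|x|^2>2(r+1)$. For each $x$, it is a combination of Hermite functions of degree at most $C(r+1)$. Applying Eq. 11 repeatedly gives
$$
\|\zeta^jg_r\|_2\le\big(C\sqrt{(r+1)(j+1)}\big)^j\|g_r\|_2.
$$
For $r\le J$ and $|u|\le C/\log n$, the product $|u|\sqrt{r+1}$ is bounded. Summing the exponential series then gives $\|e^{-u\zeta/2}g_r\|_2\le C\|g_r\|_2$. By Eqs. 4 and 10,
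$$
\mathbb E\big[K_{\delta_r}(A-a)^2\,q^{(r)}(A,M)^2\big]\le C\delta_r^{-1}e^r\|f_r\|_2^2. \tag{14}
$$

**Summation.** We have $(n\delta_r)^{-1/2}e^{r/2}=\delta_r^s=(e^r/n)^\alpha$. So the left side in the lemma is at most
$$
CN(t)\Big\{\sum_{r\le J}(r+1)^d(e^r/n)^\alpha e^{-tr}+\sum_{r>J}(r+1)^de^{-tr}\Big\}.
$$
Since $e^J\asymp n/(\log n)^{2s+1}$, the second sum is at most $(\log n)^Cn^{-t}$. If $t>\alpha$, the first sum is $O(n^{-\alpha})$. If $t\le\alpha$, each of its terms is at most $(r+1)^dn^{-t}$. ∎

**Choice of $t$.** If $\gamma>\alpha$, fix $t\in(\alpha,\gamma)$. The bound in Lemma B.1 is then at most $E_n:=Cn^{-\alpha}$.

If $\gamma\le\alpha$, take $t=\gamma-\epsilon$ with
$$
\epsilon=\frac{|a|}{\sqrt{2\Phi'(\gamma)\log n}}+\frac1{\log n}.
$$
Then $1/(1-\Phi(t))=1/(\Phi'(\gamma)\epsilon)+O(1)$. By Lemma A.2, the bound is at most
$$
E_n:=(\log n)^C\,n^{-\gamma}\exp\Big(|a|\sqrt{2\log n/\Phi'(\gamma)}\Big).
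$$

**The fitted design.** Let $P$ and $\hat P$ be the true and fitted designs, and let $\Delta$ be the norm of the error in the mean and covariance. Then $\mathbb E\Delta^2\le C/n$ and $\Pr(\Delta>n^{-1/4})\le C/n$. Because $\hat\beta$ is bounded, we may restrict to $\Delta\le n^{-1/4}$.

The number $\Phi(t)$ is locally Lipschitz in the design. To see this, put $\Sigma=\operatorname{Var}(V\mid A)$. Then $\Phi(t)$ is a quadratic form in $\Sigma^{-1/2}\operatorname{Cov}(V,A)/\operatorname{sd}(A)$. Its matrix is obtained by applying $\rho^2\mapsto\Psi(t)$ to the eigenvalues of $\Sigma^{-1/2}\operatorname{Var}(M\mid A)\Sigma^{-1/2}$. This scalar map is analytic in $\tau^2$, and hence locally Lipschitz on $(0,1]$. A Lipschitz scalar map acts on symmetric matrices as a Lipschitz map in Frobenius norm.

Thus $\Phi(t)$ and the standardized dose change by $O(n^{-1/4})$. The bound $E_n$ therefore holds for $\hat P$ and $\hat G$, with a larger constant. In particular, $\mathbb E_{\hat P}\hat G^2\le nE_n^2$.

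For nearby Gaussian laws, $\chi^2(P\|\hat P)\le C\Delta^2$ and $|\log(dP/d\hat P)(o)|\le C\Delta(1+|o|^2)$. Put $\bar G=[\hat G]_n$ and condition on $I_1$. By Eq. 2, $\mathbb E_P[\bar GY]=\mathbb E_P[\bar Gh_0]$, where $h_0=h_0(A,V)$. The bias is bounded by the sum of four terms:
$$
\begin{aligned}
|(\mathbb E_P-\mathbb E_{\hat P})[\bar Gh_0]|&\le C\Delta\sqrt n\,E_n, &
|\mathbb E_{\hat P}[(\bar G-\hat G)h_0]|&\le LE_n^2,\\
|\mathbb E_{\hat P}[\hat Gh_0]-\mathbb E_{\hat P}h_0(a,V)|&\le LE_n, &
|\mathbb E_{\hat P}h_0(a,V)-\beta(a)|&\le C\Delta.
\end{aligned}
$$
For the variance,
$$
\mathbb E_P\bar G^2\le2\,\mathbb E_{\hat P}\hat G^2+n^2P(dP/d\hat P>2)\le2nE_n^2+Cn^2e^{-cn^{1/4}}.
$$
Averaging over $I_1$ gives an MSE of at most $CE_n^2$. ∎

### B.3 Proof of Theorem 6.1: lower bound

We construct a bounded function that is nearly invisible at dose $a$ but has a large population mean. We begin with one coordinate.

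**Lemma B.2.** *Fix $\rho\in(0,1]$ and $t\in(0,1)$. For each $y\in\mathbb R$ there is $g$ with $\|g\|_\infty\le C$ and $g*\phi\ge0$ such that, for all $\vartheta\ge1$,*
$$
\int(\mathcal Tg)^2\phi_{\rho^2}\le Ce^{-y^2\Psi'(t)/2},\qquad
(g*\phi)(\vartheta y)\ge\frac{c}{(1+|y|)^2}\exp\Big(\frac{y^2}2\big\{\Psi(t)-t\Psi'(t)-(\vartheta^2-1)\big\}\Big).
$$
*The constants do not depend on $y$ or $\vartheta$.*

*Proof.* By reflection, assume $y\ge0$.

If $\rho=1$, let $g$ be the indicator of $[y/(1-t),\infty)$. Here $\Psi'=(1-t)^{-2}$ and $\Psi-t\Psi'=-t^2/(1-t)^2$. Both claims follow from normal tail bounds and the monotonicity of $g*\phi$.

If $\rho<1$, take $\theta\ge0$ and $\nu\in(0,1)$ from the proof of Lemma A.1(b) with $\omega=1$. Put $\xi=\theta/(1-\nu)$. Then $\theta\xi+\nu\xi^2=\xi^2$, and differentiating Eq. 13 in $t$ gives $y^2\Psi'(t)=2\tau\xi^2$. Choose
$$
i=2\lfloor\theta\xi/2\rfloor,\qquad j=\lfloor\nu\xi^2/2\rfloor,\qquad k=i+2j,\qquad g=\psi_k.
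$$
Since $\xi^2-4\le k\le\xi^2$, Lemma A.1(a) gives the first inequality.

The index $k$ is even and $\ell<1$. By Eq. 12, $(g*\phi)(y')$ is therefore $e^{-y'^2/(2(\ell+1))}$ times an even polynomial with nonnegative coefficients. This shows that $g*\phi\ge0$, and it reduces the second inequality to $\vartheta=1$. The case $y=0$ is immediate.

For $y>0$, keep one term in the coefficient of $z^k$:
$$
e^{t\tau k}(g*\phi)(y)\ge c\,e^{-y^2/(2(\ell+1))}\,\frac{\sqrt{k!}}{\xi^k}\cdot\frac{(\theta\xi)^i}{i!}\cdot\frac{(\nu\xi^2/2)^j}{j!}.
$$
We have $\xi^{2k}/k!\le e^{\xi^2}$. Stirling's formula gives $w^l/l!\ge ce^w/\sqrt{1+w}$ for integers $l\ge0$ in $[w-2,w]$. So the right side is at least
$$
\frac{c}{(1+y)^2}\exp\Big(-\frac{y^2}{2(\ell+1)}-\frac{\xi^2}2+\theta\xi+\frac{\nu\xi^2}2\Big)=\frac{c}{(1+y)^2}\,e^{y^2\Psi(t)/2},
$$
where the equality is Eq. 13. It remains to use $\tau k\le y^2\Psi'(t)/2$. ∎

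**Lemma B.3.** *Suppose $b\ne0$. For all large $\Lambda$ there is $g$ on $\mathbb R^d$ with $\|g\|_\infty\le C$ and*
$$
\sup_{|a'-a|\le1/\Lambda}\mathbb E[\mathcal Tg(M)^2\mid A=a']\le Ce^{-\Lambda},\qquad
\int gf\ge\Lambda^{-C}\exp\Big(-\gamma\Lambda+|a|\sqrt{2\Lambda/\Phi'(\gamma)}\Big).
$$

*Proof.* Choose $u_0$ with $u_0^2=2\Lambda/\Phi'(\gamma)$ and $au_0\le0$. Let $g(v)=\prod_jg_j(v_j)$, where $g_j$ comes from Lemma B.2 with $t=\gamma$ and $y=b_ju_0$.

The coordinates of $M$ are independent given $A=a$. So the second moment at $a$ is at most $Ce^{-u_0^2\Phi'(\gamma)/2}=Ce^{-\Lambda}$. Given $A=a+u$, the logarithm of the ratio in Eq. 10 is $N(\kappa u^2/2,\kappa u^2)$. For $|u|\le1/\Lambda$, it exceeds $1$ with probability at most $e^{-c\Lambda^2}$. Since $\mathcal Tg$ is bounded, the first claim follows.

By Eq. 10,
$$
\int gf=\int\prod_j(g_j*\phi)(b_ju)\,\phi(a+u)\,du,
$$
and the integrand is nonnegative. Restrict to $u=\vartheta u_0$ with $1\le\vartheta\le1+u_0^{-2}$, an interval of length $1/|u_0|$. There $(\vartheta^2-1)u_0^2\le3$, so the integrand is at least
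$$
\Lambda^{-C}\exp\Big(\frac{u_0^2}2\big\{\Phi(\gamma)-\gamma\Phi'(\gamma)-1\big\}+|a||u_0|\Big).
$$
The second claim follows from $\Phi(\gamma)=1$. ∎

**Two causal models.** Take $U=\mathbb E[W\mid A,Z,X]$, so that $(U,X)$ is $M$ up to the change of coordinates. The variable $W-U$ is independent of $(A,Z,X)$, and $(A,M)$ is a nonsingular Gaussian vector. This gives positivity and the condition on $W$ in Assumption 3.1.

Given $h$ with $|h|\le1$, let $Y(a')=1$ if an independent uniform variable on $[-1,1]$ lies below $F_h(a',M)$, and let $Y(a')=-1$ otherwise. Then Assumption 3.1 holds and $h$ is an outcome bridge.

Given $(A,Z,W,X)$, the outcome is a random sign with mean $F_h(A,M)$. The Kullback–Leibler divergence of the sample from that under $h=0$ is thus at most $n\mathbb EF_h^2$. After scaling $h$ by a small constant, Le Cam's two-point bound gives
$$
\sup_v\|h(\cdot,v)\|_{C^s}\le C\ \text{ and }\ n\,\mathbb EF_h(A,M)^2\le C
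\quad\Longrightarrow\quad
\mathcal R_n\ge c\Big(\int h(a,v)f(v)\,dv\Big)^2. \tag{15}
$$

Let $H$ be a smooth bump supported on $[-1,1]$ with $H(0)=1$. Apply Eq. 15 to
$$
h(a',v)=\delta^sH((a'-a)/\delta)\,g(v).
$$
With $g=1$ and $\delta=n^{-1/(2s+1)}$, we get $\mathcal R_n\ge cn^{-2\alpha}$. With $g$ from Lemma B.3, $\Lambda=\log n$ and $\delta=1/\Lambda$, we get the lower bound stated for $\gamma\le\alpha$. ∎

### B.4 Proof of Theorem 6.4

Put $\delta=n^{-\bar\gamma/(s+\bar\gamma)}$, so that $\delta^s=(n\delta)^{-\bar\gamma}$.

For the upper bound, use Eq. 6 with every $\delta_r=\delta$ and $J=\lfloor\log(n\delta)\rfloor$, and average $G(A_i,M_i)Y_i$ over the sample. By Eq. 5,
$$
\mathbb E[GY]=\int K_\delta(a'-a)\Big\{\beta(a')-\sum_{r>J}\int h_0(a',v)f_r(v)\,dv\Big\}da'.
$$
Together with Eq. 14, this bounds the root MSE by
$$
C\delta^s+CN(t)\sum_r(r+1)^d\min\big\{1,(e^r/(n\delta))^{1/2}\big\}e^{-tr}.
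$$
For each $t<\bar\gamma$, the second term is at most $(\log n)^C(n\delta)^{-t}$. Let $t\uparrow\bar\gamma$.

For the lower bound, the case $\gamma\ge1/2$ follows from $\mathcal R_n\ge cn^{-2\alpha}$. If $\gamma<1/2$, take $g$ from Lemma B.3 with $\Lambda=\log(n\delta)$, and set
$$
h(a',v)=\min\Big(1,\frac{\delta^s}{\int gf}\Big)\,H\Big(\frac{a'-a}\delta\Big)\,g(v).
$$
Then $\|h\|_\infty$, $\|\beta\|_{C^s}$ and $n\mathbb EF_h^2$ are bounded. Moreover, $\beta(a)=\min(\int gf,\delta^s)\ge\delta^sn^{-o(1)}$. The two-point argument of Section B.3 completes the proof. ∎

### B.5 Proof of Corollary 6.5

Put $h_0(a',v)=\mathbb E[Y(a')\mid V=v]$. Then $\beta(a)=\int h_0(a,v)f(v)\,dv$ and $\mathbb E[Y\mid A,Z,W,X]=F_{h_0}(A,M)$. The canonical form of Section 3 holds, now with $d_1=\dim U$, and the lemmas above use only that form.

Since the latent law is known, $M$ is observed. Lemma B.1 and the choice of $t$ in Section B.2 give the upper bound for the average of $G(A_i,M_i)Y_i$.

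For the lower bound, let $Y(a')$ be a random sign with mean $h(a',V)$, generated from an independent uniform variable. Given the observed variables, $Y$ is a random sign with mean $F_h(A,M)$. Hence Eq. 15 and its two applications remain valid. ∎

### B.6 Proof of Theorem 6.6

We work in the canonical coordinates of $P_0$ and write $\mathbb E_0$ for its expectation. Here $f$ is the true density of $W$. Fix $0<t<\min(\gamma,\alpha)$ and a small $\epsilon>0$. Constants multiplying $\epsilon$ in exponents depend only on $d$.

**(i) Reduction to the existence of good weights.** Let $\pi_i$ be the $N(M_i,S)$ density, and define $B(w)$ by Eq. 9 with $\pi_i$ in place of $\hat\pi_i$. By sub-Gaussian concentration, $\max_i\|\hat\pi_i-\pi_i\|_1\le(\log n)^C/\sqrt n$ with probability $1-O(1/n)$. On this event, for all $w$,
$$
|\hat B(w)-B(w)|\le(\log n)^C\big(|w|+n^{-1/2}\big).
$$
Since $\hat w$ is a minimizer, it follows that for all $w$,
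$$
B(\hat w)+|\hat w|\le(\log n)^C\big(B(w)+|w|+n^{-1/2}\big).
$$

Let $\Delta_n=\big\||I_2|^{-1}\sum_i\pi_i-f\big\|_1$. By Minkowski's inequality and the Gaussian tail of $M$,
$$
(\mathbb E\Delta_n^2)^{1/2}\le Cn^{-1/2}\int\big(\mathbb E\,\pi_i(v)^2\big)^{1/2}dv\le Cn^{-1/2}.
$$
Given $I_1$ and $(A_i,Z_i)_{i\in I_2}$, the MSE is at most $L^2(B(\hat w)+\Delta_n)^2+|\hat w|^2$. It therefore suffices to find, with probability $1-O(1/n)$, weights such that
$$
|w|+\sup_{h\in\mathcal H}\Big|\sum_iw_iF_h(A_i,M_i)-\int h(a,v)f(v)\,dv\Big|\le n^{-t+C\epsilon}. \tag{16}
$$

**(ii) A population weight.** The density $f$ is a mixture of $N(m,S)$ densities, with mixing density $p(m)\le C_0p_0(m)$. Since $t<1/2$, Lemma A.1(b) applies with $\omega=1-\rho_j^2$. Minkowski's inequality gives
$$
N(t)\le C\,\mathbb E_0\exp\Big(\sum_j\frac{M_j^2}{2(\rho_j^2+1/\Psi_j(t))}\Big)=C'\int e^{u^2\Phi(t)/2}\phi(a+u)\,du<\infty.
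$$
The equality follows by conditioning on $A=a+u$.

Build $G$ from $P_0$ and this $f$. It vanishes unless the dose lies in $I=[a-1/\log n,\,a+1/\log n]$. By Lemma B.1,
$$
\sup_{h\in\mathcal H}\Big|\mathbb E_0[GF_h]-\int h(a,v)f(v)\,dv\Big|+\Big(\frac{\mathbb E_0G^2}n\Big)^{1/2}\le n^{-t+\epsilon}. \tag{17}
$$

**(iii) Transfer to the sample.** Tile $\mathbb R^d$ by cubes $Q$ of side $n^{-\epsilon}$, and put $p_Q=P_0(A\in I,M\in Q)$. Keep the cubes with $p_Q\ge n^{\epsilon-1}$. They lie within $C\sqrt{\log n}$ of the origin, so there are at most $n^{C\epsilon}$ of them, and $p_0$ varies by a bounded factor on each kept set $I\times Q$. The discarded sets $I\times Q$ have total mass at most $n^{-1+C\epsilon}$.

Cut each kept $I\times Q$ along the dose axis into $\lfloor n^{1-\epsilon}p_Q\rfloor$ equal cells. Each cell has $P_0$-mass of order $n^{\epsilon-1}$. Its length in the dose is $\eta_Q\le\min(1,Cn^{\epsilon-1}/p_Q)$.

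Fix an integer $D\ge\max(s,1/\epsilon)$ and an interior tensor grid in the unit cube with $D+1$ nodes per coordinate. Choose disjoint neighborhoods of the nodes. If they are small enough, interpolation at any one point from each, by polynomials of coordinate degree at most $D$, has uniformly bounded norm in $L^\infty$. Rescale these neighborhoods to every cell. There are at most $n$ cells, and $p\ge c_0p_0$ on them. Hence, with probability at least $1-Cne^{-cn^\epsilon}$, every neighborhood contains a point $(A_i,M_i)$ with $i\in I_2$.

Let $\Pi F$ be the resulting piecewise interpolant of $F$, set to zero outside the cells. Then
$$
\mathbb E_0(\Pi F)^2\le Cn^{\epsilon-1}\sum_iF(A_i,M_i)^2. \tag{18}
$$
For $h\in\mathcal H$, the function $F_h$ is uniformly $C^s$ in the dose. Its derivatives in $m$ of each fixed order are uniformly bounded, because $S$ is nonsingular. Approximating one coordinate at a time gives $|F_h-\Pi F_h|\le C(\eta_Q^s+n^{-1})$ on each cell. Since $2s\ge1$,
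$$
\mathbb E_0\big[(F_h-\Pi F_h)^2\,\mathbb I(A\in I)\big]\le C\sum_{Q\text{ kept}}p_Q\eta_Q+n^{-1+C\epsilon}\le n^{-1+C\epsilon}. \tag{19}
$$

Define $w$ by the identity $\sum_iw_iF(A_i,M_i)=\mathbb E_0[G\,\Pi F]$ for all $F$. By Cauchy–Schwarz, Eqs. 17 and 18 give $|w|\le n^{-t+C\epsilon}$, and Eqs. 17 and 19 give the same bound for the bias. This proves Eq. 16. Letting $\epsilon\downarrow0$ and $t\uparrow\min(\gamma,\alpha)$ completes the proof. ∎
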